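# DEGENERACY AT THE CENTER: WHEN DOES AVERAGING THE OPTIMAL DUAL VERTICES WORK?

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A degenerate master problem can have many optimal dual solutions. Liang and Guo rank them by their squared distance (DOCD) to the *dual optimal center*, the average of the vertices of the dual optimal polytope. In this paper, we ask what column generation is guaranteed to gain if this center is supplied exactly at every iteration. Each degenerate iteration then cuts off the current center, and the effect of $t$ such cuts depends on the dimension $d$ of the polytope. For $d\le 2$, the volume decreases geometrically. For $d=3$, it always tends to zero, but the worst-case rate is $t^{-\Theta(1)}$. For $d\ge5$, there is an infinite sequence of cuts under which the volume stays bounded away from zero. For $d=4$, we exclude a geometric rate and leave convergence open. Every finite part of these examples is a run of column generation on a covering LP with $d+1$ rows and nonnegative, not necessarily binary, coefficients. We also construct set covering problems with $n$ jobs, integer costs $O(n)$, and $O(n)$ initial columns on which pricing at dual optima with DOCD at most $1/n$ takes $2^{\Omega(n)}$ degenerate iterations, whichever improving columns are added. On these problems, the minimum-norm dual optimum proves optimality at once.

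**Keywords** Degeneracy · column generation · dual optimal center · vertex centroid · cutting planes

## 1 Introduction

Cutting through the middle is one of the oldest ideas in convex optimization. Grünbaum [1960] proved that every halfspace containing the center of gravity of a convex body contains at least a $1/e$ fraction of its volume. Levin [1965] and Newman [1965] turned cuts through this point into an algorithm. The same intuition guides dual stabilization in column generation, where a central dual solution is expected to produce a column that excludes many other dual solutions.

Liang and Guo [2026] made this intuition into a criterion. They define the dual optimal center as the average of the extreme optimal duals, and they measure the quality of a dual optimum by its squared distance to this point, the dual optimal central distance (DOCD). Their Low-Granularity Model (LGM) selects the minimum-norm dual optimum in the limit. Its weighted version is designed to return the center itself when supplied with the right direction.

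The average of the vertices, however, is not the center of gravity. It depends on how many vertices lie in each part of the polytope, and column generation keeps creating new ones. This raises the question studied here: *if the dual optimal center were available exactly at every iteration, would it overcome degeneracy?*

Our first answer concerns volume. Let $\rho_t$ be the fraction of a $d$-dimensional polytope with $f$ facets that survives $t$ cuts, each passing through or beyond the current vertex average. Table 1 summarizes Theorems 1–3, where $\gamma>0$ is an absolute constant.

Table 1: Surviving volume after $t$ cuts

| Dimension | Every sequence of cuts | Some infinite sequence of cuts |
|---|---|---|
| $d\le 2$ | $\rho_t=O_f(e^{-t/9})$ | |
| $d=3$ | $\rho_t\le 2(1+t/f)^{-\gamma}$ | $\rho_t\ge (t+1)^{-6}$ |
| $d=4$ | convergence is open | $\rho_t\ge (t+1)^{-6}$ |
| $d\ge5$ | convergence can fail | $\rho_t\ge e^{-12}$ |

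The examples in dimensions three and five start from a simplex, where the vertex average equals the center of gravity. The bias is therefore produced entirely by the cuts.

Our second answer concerns the set covering model for which the DOCD was introduced. Theorem 4 gives instances with small integer costs and a prescribed initial master on which the center requires exponentially many degenerate iterations. On the same instances, the center of gravity requires fewer iterations than there are jobs, and the minimum-norm dual requires none. These are worst-case statements, and they do not contradict the computational results reported for the LGM.

Section 2 reviews related work, and Section 3 connects degenerate iterations with cuts. Section 4 analyzes fixed dimensions, Section 5 treats set covering, and Section 6 concludes. The proofs follow the references.

## 2 Literature review

We review earlier work from an algorithmic and a geometric perspective.

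On the algorithmic side, Rousseau et al. [2007] stabilize column generation by averaging several extreme dual optima. The center of Liang and Guo [2026] averages all of them. Bertsimas and Vempala [2004] showed that averaging enough nearly uniform points of the *body* gives a polynomial cutting-plane method, but their analysis does not cover vertices. Kelley's method has a classical exponential example, in which unfavorable minimizers of the model are selected [Nesterov, 2004, Section 3.3]. In our examples the query point is uniquely determined and lies in the relative interior of the optimal face. Bounds on degenerate simplex pivots, such as those of Kukharenko and Sanità [2024], concern basic dual solutions.

On the geometric side, the closest work is that of Elbassioni and Tiwary [2012], who proved that computing the vertex average of a polytope given by inequalities is #P-hard. They use the fact that the vertex average of a pyramid with $N$ base vertices lies at relative height $1/(N+1)$. This already shows that an individual cut can be weak, and it is the starting point of Section 4.3. The additional task there is to make the cuts create vertices fast enough that the total loss of volume remains small. Allen et al. [2017] amortize the combinatorial changes caused by successive cuts of a 3-polytope. We instead amortize the depths of the removed vertices.

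Section 5 adapts three familiar devices: inequalities that remove individual cube vertices [Balas and Jeroslow, 1972], a Hamiltonian path of the cube as a source of long runs [Klee and Minty, 1972], and the multiplication of selected solutions used in counting reductions [Jerrum et al., 1986].

In summary, the cost of computing the vertex average has been studied, but we know of no earlier convergence analysis of repeated cuts through it.

## 3 Center rule for covering problems

Let $J$ be a set of jobs and $P$ a set of columns with coefficients $a_{jp}\ge0$. Consider the covering LP

$$\min\Big\{\sum_{p\in P}c_p\lambda_p+\theta\sum_{j\in J}u_j:\ \sum_{p\in P}a_{jp}\lambda_p+u_j\ge1\ \ \forall j\in J,\quad \lambda,u\ge0\Big\}.\tag{1}$$

When all $a_{jp}$ are binary, this is the set covering model (SCM). A restricted master keeps a subset $P'\subseteq P$, and its dual is

$$\max\{\mathbf 1^\top\pi:\ a_p^\top\pi\le c_p\ \ \forall p\in P',\quad 0\le\pi\le\theta\mathbf 1\}.\tag{2}$$

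Let $\mathcal D^*$ be the polytope of optimal solutions of (2). For any polytope $Q$, write $V(Q)$ for its vertex set and $\operatorname{cen}(Q)$ for the average of $V(Q)$.

**Definition 1 (Center Rule).** The *center rule* prices at $\operatorname{cen}(\mathcal D^*)$ in every iteration. Following Liang and Guo [2026], the DOCD of $\pi\in\mathcal D^*$ is $\|\pi-\operatorname{cen}(\mathcal D^*)\|_2^2$.

An iteration adds one or more columns of negative reduced cost, and it is *degenerate* if the optimal value does not change. A degenerate iteration that adds column $p$ replaces $\mathcal D^*$ by $\mathcal D^*\cap\{a_p^\top\pi\le c_p\}$. This motivates the following definition.

**Definition 2 (Center Sequence).** A *center sequence* in dimension $d$ is a finite or infinite sequence of $d$-dimensional polytopes $Q_0,Q_1,\ldots$ in $\mathbb R^d$ with $Q_{t+1}=Q_t\cap\{h_t\le0\}$, where $h_t$ is a nonconstant affine function satisfying

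$$\sum_{v\in V(Q_t)}h_t(v)\ge0.\tag{3}$$

It is *strict* if (3) is always strict. We write $\rho_t=\operatorname{vol}(Q_t)/\operatorname{vol}(Q_0)$ and let $f$ be the number of facets of $Q_0$.

Consecutive degenerate iterations of the center rule, with one column added per iteration, form a strict center sequence as long as $\dim\mathcal D^*$ is unchanged. The converse also holds (proof in Appendix 7.1).

**Proposition 1.** *Every finite strict center sequence in dimension $d$ is affinely equivalent to the sequence of dual optimal polytopes in a run of the center rule on a covering LP with $d+1$ rows. Every iteration is degenerate and adds the unique column of most negative reduced cost.*

The proposition rescales columns, and we claim no polynomial bound on their encoding length.

## 4 Convergence in fixed dimension

We first establish convergence in dimensions at most three, and then construct slow and nonconvergent sequences. All proofs are in Appendix 7.1.

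### 4.1 Geometric convergence in the plane

For $d=1$, the center is the midpoint and $\rho_t\le2^{-t}$. In the plane, a weak cut must remove many vertices, whereas any cut creates at most two. Weak cuts are therefore rare.

**Theorem 1.** *Every center sequence in dimension two satisfies*
$$\rho_t\le\exp\Big(-\frac t9+\frac{2(f-3)}{27}\Big).$$

### 4.2 Polynomial convergence in dimension three

In dimension three, a cut can remove almost every vertex and create just as many, so counting vertices no longer suffices. We measure how far the removed vertices lie beyond the cuts. The next proposition shows that each facet can pay for only a small total depth, provided that all cuts stay near the original boundary. It does not require (3). We write $a^+=\max\{a,0\}$.

**Proposition 2.** *Let $Q_0\subset\mathbb R^3$ have $f$ facets and lie in a ball of radius $3$. Let $Q_{t+1}=Q_t\cap\{h_t\le0\}$ for $0\le t<T$, with all polytopes three-dimensional. Suppose that each affine function $h_t$ has a unit gradient and is at most $\delta>0$ on $Q_0$. Then, for every integer $K\ge2$,*

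$$\sum_{t<T}\ \sum_{v\in V(Q_t)}h_t(v)^+\le(f+T)\Big(\frac{228}{K}+K^2\delta\Big).\tag{4}$$

In a well-rounded polytope, (3) forces each shallow cut to remove a total depth bounded below by a constant. Comparing this with (4) gives the following result.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that every center sequence in dimension three satisfies $\rho_t\le2(1+t/f)^{-\gamma}$.*

The polytopes need not be simple. Our value of $\gamma$ is very small, and we have not optimized it.

### 4.3 Slow convergence and failure of convergence

The construction maintains $r$ clusters of vertices, where $r\in\{2,3\}$. A large cluster allows a shallow cut to remove the center, and that cut can be tilted to enlarge the other clusters.

We work in the $(2r-1)$-dimensional simplex

$$\Delta=\Big\{(x,y)\in\mathbb R_+^r\times\mathbb R_+^r:\ \sum_i x_i+\sum_i y_i=1\Big\},\qquad X=\sum_i x_i .$$

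**Definition 3 (Profile).** A *profile* is a convex piecewise linear function $G:[0,1]\to\mathbb R_+$ with $G(0)=0$ such that $s\le1/20$ and $G(s)\le1/20$ at every breakpoint $s\in(0,1)$.

Given profiles $G_1,\ldots,G_r$, let $B_i$ consist of $0$ and the breakpoints of $G_i$. Let $a_i$ be the last slope of $G_i$, and put $W_i=\prod_{j\ne i}|B_j|$. Define

$$Q(G)=\{(x,y)\in\Delta:\ y_i\ge X\,G_i(x_i/X),\ \ i=1,\ldots,r\},\tag{5}$$

where the right-hand sides are zero when $X=0$. This is a polytope, because a piece $\alpha s-\beta$ of $G_i$ contributes the inequality $y_i\ge\alpha x_i-\beta X$.

**Proposition 3.** *The vertices of $Q(G)$ are the points $(0,e_i)$ together with $r$ disjoint clusters. Cluster $i$ consists of the $W_i$ points*

$$v(\xi)=\frac{(\xi,\ G_1(\xi_1),\ldots,G_r(\xi_r))}{1+\sum_jG_j(\xi_j)},\qquad \sum_j\xi_j=1,\quad \xi_j\in B_j\ \ \forall j\ne i.$$

*Moreover, $\operatorname{vol}(Q(G))\ge\operatorname{vol}(\Delta)\prod_i(1+a_i)^{-1}$.*

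The next proposition replaces one profile by a finer one, at a cost determined by the other profiles.

**Proposition 4.** *For any profiles, any index $i$, and any integer $n\ge1$, there is a strict center sequence of $n$ cuts that starts at $Q(G)$, consists of polytopes of the form (5), and changes only $G_i$. Each cut multiplies $1+a_i$ by $1+2/W_i$. After the last cut, $|B_i|=n$.*

We apply this to the indices in cyclic order and double $n$ at each stage. For $r=2$, the cluster size $W_i$ is proportional to $n$, so each stage costs a constant factor in volume. For $r=3$, it is proportional to $n^2$, and the losses are summable.

**Theorem 3.** *There are infinite strict center sequences such that*

1. *$\rho_t\ge(t+1)^{-6}$ for all $t$, in dimensions three and four;*
2. *$\rho_t\ge e^{-12}$ for all $t$, in every dimension $d\ge5$.*

*In dimensions three and five, $Q_0$ is a simplex.*

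In the second case, $C=\bigcap_tQ_t$ is a convex body that contains none of the centers, and each cut separates the current center from $C$. Hence the vertex-average method can query a valid separation oracle forever without finding a point of $C$. By starting from a later $Q_t$, we can make $C$ fill any prescribed fraction less than one of the initial polytope.

Column generation on a finite LP always terminates. For this setting, Proposition 1 gives, for every $T$, a covering LP with six rows on which $T$ degenerate iterations leave at least an $e^{-12}$ fraction of the dual optimal polytope.

## 5 Exponential stalling for the set covering problem

We now let the dimension grow and require binary coefficients and small integer costs. We construct a polytope with one distinguished vertex that moves whenever a column is added, and then multiply this vertex until it determines the center.

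### 5.1 A moving vertex

Fix $q\ge3$ and put $N=2^q-1$. Let $v^0,\ldots,v^N$ be a Hamiltonian path of the cube $\{0,4\}^q$ with $v^N=0$, namely the reflected Gray code in reverse order. Let $j(s)$ be the coordinate in which $v^s$ and $v^{s+1}$ differ. For $0\le s<N$, define

$$\ell_s(x)=-3+|x_{j(s)}-v^s_{j(s)}|+3\sum_{i\ne j(s)}|x_i-v^s_i|.\tag{6}$$

This function is affine on $[0,4]^q$. It equals $-3$ at $v^s$, equals $1$ at $v^{s+1}$, and is at least $9$ at every other cube vertex. Set

$$R_t=\{(x,\varphi)\in[0,4]^q\times[0,2]:\ \varphi\le\ell_s(x)\ \ \forall s<t\}.$$

**Proposition 5.** *For $1\le t<N$, the polytope $R_t$ has at most $6^{q+1}$ vertices, and $(v^t,1)$ is its only vertex with $0<\varphi<2$.*

### 5.2 Comparison of dual solutions

Put $k=4q+7$ and add variables satisfying

$$0\le w_i\le\varphi,\qquad 0\le w_i'\le2-\varphi,\qquad i=1,\ldots,k.\tag{7}$$

The distinguished vertex now has $4^k$ copies, while every other vertex has $2^k$. Encoding this system by binary columns yields the following theorem (proof in Appendix 7.1).

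**Theorem 4.** *For every $q\ge3$, there is an SCM with $n=54q+90$ jobs, positive integer column costs at most $24q$, and an initial restricted master with $O(n)$ columns, such that the following hold for every $\theta>24q$.*

1. *If every iteration prices at a dual optimum with DOCD at most $1/n$, then column generation performs $2^q-2$ consecutive degenerate iterations. In each of them, exactly one column has negative reduced cost, and that reduced cost is below $-2$.*
2. *At the minimum-norm dual optimum of the initial master, no column has negative reduced cost.*
3. *Pricing at the center of gravity of $\mathcal D^*$ terminates after fewer than $n$ iterations.*

Since the improving column is unique, neither a different pricing rule nor the addition of all improving columns shortens the run in part 1.

## 6 Conclusion

Cuts through the dual optimal center guarantee a geometric decrease in volume exactly in dimensions one and two. In dimension three the worst-case decrease is polynomial, and from dimension five onward the volume need not tend to zero. For set covering, keeping the DOCD at zero can cost exponentially many iterations on instances that the minimum-norm dual settles immediately. A small DOCD is therefore not a worst-case guarantee of progress.

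We have not settled convergence in dimension four. There, the facet created by cut $t$ has only $O(f+t)$ vertices, so a cut cannot regenerate the quadratic clusters of Section 4.3. Its total edge length is not bounded by a constant, so the proof of Proposition 2 does not apply either. Our examples also use non-simple polytopes, and we make no claim about generic costs.

## 7 Proofs of Statements and Additional Material

### 7.1 Proof of statements

**Proposition 1** (realization by column generation).

*Proof.* Embed $Q_0$ affinely in $\{\pi\in\mathbb R^{d+1}_+:\mathbf 1^\top\pi=1\}$ and take any $\theta>1$. On the hyperplane $\mathbf 1^\top\pi=1$, every affine function $g$ has the form $b^\top\pi$. For large $M$, the column $b+M\mathbf 1$ is nonnegative. With cost $M$, its reduced cost on the hyperplane is $-g$. We say that this column represents $g$.

The initial master contains the column $\mathbf 1$ with cost $1$ and columns representing the facet inequalities $g\le0$ of $Q_0$. The remaining columns represent $\mu_th_t$. By strictness, we can choose $\mu_0,\mu_1,\ldots>0$ successively so that

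$$\mu_th_t(\operatorname{cen}(Q_s))<\mu_sh_s(\operatorname{cen}(Q_s))\qquad\forall s<t.$$

After the first $s$ of these columns have been added, the optimal value of (2) is $1$ and $\mathcal D^*=Q_s$. Column $s$ then has the unique most negative reduced cost at the center. □

**Theorem 1** (dimension two).

*Proof.* Let $H$ and $-L$ be the maximum and minimum of $h_t$ on $Q_t$, and let $k_t$ count the vertices with $h_t>0$. Since $Q_{t+1}$ is two-dimensional, $L>0$. Thus (3) gives $k_t\ge1$ and $k_tH\ge L$.

Shrink $Q_t$ by the factor $1/(k_t+1)$ toward a maximizer of $h_t$. On this copy, $h_t\ge H-(H+L)/(k_t+1)\ge0$. The cut therefore removes at least a fraction $(k_t+1)^{-2}$ of the area.

We have $|V(Q_{t+1})|\le|V(Q_t)|-k_t+2$, and every polygon has at least three vertices. Hence $\sum_{s<t}(k_s-2)\le f-3$. By convexity, $(k+1)^{-2}\ge\frac19-\frac2{27}(k-2)$. Consequently,

$$-\ln\rho_t\ge\sum_{s<t}(k_s+1)^{-2}\ge\frac t9-\frac{2(f-3)}{27}.\qquad\square$$

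**Proposition 2** (total depth of the removed vertices).

*Proof.* We first bound vertex depths by integrals along edges, and then charge each edge to the facet that created it.

*Part 1: One cut.* Let $\Gamma_t$ be the union of the edges of $Q_t$, and let $\phi_t$ count the facets of $Q_t$ contained in $\{h_t>0\}$. Take a level $0<\sigma<\max_{Q_t}h_t$ that contains no vertex. Let $U(\sigma)$ count the vertices above this level, and let $E(\sigma)$ count the edges crossing it.

The section at level $\sigma$ is a polygon with $E(\sigma)$ sides. Hence the 3-polytope $Q_t\cap\{h_t\ge\sigma\}$ has $U(\sigma)+E(\sigma)$ vertices and at most $\phi_t+E(\sigma)+1$ facets. By Euler's formula, a 3-polytope with $F$ facets has at most $2F-4$ vertices. It follows that $U(\sigma)\le E(\sigma)+2\phi_t$. Integrating over $\sigma$ gives

$$\sum_{v\in V(Q_t)}h_t(v)^+\le\int_{\Gamma_t\cap\{h_t>0\}}|dh_t|+2\delta\phi_t,\tag{A.1}$$

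where $|dh_t|$ denotes variation along the edges. Each cut destroys at least $\phi_t$ facets and creates at most one, so

$$\sum_{t<T}\phi_t\le f+T.\tag{A.2}$$

*Part 2: One polygon.* Record every facet as it is when it first appears. This gives at most $f+T$ convex polygons inside $Q_0$. An edge of $Q_{t+1}$ either lies in an edge of $Q_t$ or is a side of the new facet. By induction, the boundaries of the recorded polygons cover every $\Gamma_t$.

Fix a recorded polygon $\Pi$. It lies in a disk of radius $3$, so its perimeter is less than $19$. The sets $S_t=\partial\Pi\cap\Gamma_t\cap\{h_t>0\}$ are pairwise disjoint, because $S_t\subseteq Q_t\setminus Q_{t+1}$.

Put $\eta=4/K$. Orient $\partial\Pi$ and divide the circle of directions in its plane into $K$ equal half-open arcs. By convexity, the sides whose directions lie in one arc form a path $A$, possibly empty. Their unit tangents are within distance $\eta$ of the midpoint $e$ of that arc. There are three cases for a cut.

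- If $|\nabla h_t\cdot e|\le2\eta$, then $h_t$ has slope at most $3\eta$ in absolute value along $A$. By disjointness, these cuts contribute at most $3\eta\operatorname{length}(A)$ to $\sum_t\int_{S_t\cap A}|dh_t|$.
- If $\nabla h_t\cdot e>2\eta$, then $h_t$ increases along $A$ at rate at least $\eta$. Its value at the end of $A$ is at most $\delta$. Thus $S_t\cap A$ lies within arc length $\delta/\eta$ of that end. Since the sets are disjoint and all slopes are at most $1$, these cuts contribute at most $\delta/\eta$ in total.
- If $\nabla h_t\cdot e<-2\eta$, the same argument applies at the beginning of $A$.

Summing over the $K$ paths yields

$$\sum_{t<T}\int_{S_t}|dh_t|\le57\eta+\frac{2K\delta}{\eta}=\frac{228}K+\frac{K^2\delta}2.\tag{A.3}$$

Sum (A.1) over $t$, apply (A.2), and apply (A.3) to each recorded polygon. Since $2\delta\le K^2\delta/2$, we obtain (4). □

**Theorem 2** (dimension three).

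*Proof.* Put $\delta=10^{-6}$ and $\kappa=(\delta/6)^3$. We first show that every center sequence with at least $f$ cuts satisfies

$$\rho_f\le1-\kappa.\tag{A.4}$$

By John [1948], every convex body in $\mathbb R^3$ has an affine image that contains the ball $B(0,1)$ and lies in $B(0,3)$. Center sequences and volume ratios are affinely invariant, so assume that $Q_0$ is in this position. Scale each $h_t$ to have a unit gradient.

Suppose that $h_t\le\delta$ on $Q_0$ for all $t<f$. Then $h_t(0)\le-(1-\delta)$, so $B(0,1-\delta)$ survives all these cuts. Hence each $Q_t$ with $t<f$ has a vertex at which $h_t\le-2(1-\delta)$. By (3),

$$\sum_{v\in V(Q_t)}h_t(v)^+\ge2(1-\delta).$$

Proposition 2 with $T=f$ and $K=500$ now gives $2(1-\delta)f\le2f(0.456+0.25)$, a contradiction.

Therefore $\max_{Q_0}h_t>\delta$ for some $t<f$. Shrink $Q_0$ by the factor $\delta/6$ toward a maximizer of this $h_t$. Since $Q_0$ has diameter at most $6$, the copy lies in $\{h_t>0\}$ and is disjoint from $Q_f$. This proves (A.4).

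Now put $t_k=(2^k-1)f$. The polytope $Q_{t_k}$ has at most $f+t_k=t_{k+1}-t_k$ facets. Applying (A.4) from each $Q_{t_k}$ gives $\rho_{t_k}\le(1-\kappa)^k$. Thus

$$\rho_t\le(1-\kappa)^{\lfloor\log_2(1+t/f)\rfloor}\le2(1+t/f)^{-\gamma},\qquad\gamma=-\log_2(1-\kappa).\qquad\square$$

**Proposition 3** (vertices and volume of $Q(G)$).

*Proof.* The face $X=0$ has the vertices $(0,e_i)$. The map $(x,y)\mapsto(x/X,y/X)$ sends the rest of $Q(G)$ bijectively onto

$$\mathcal E=\Big\{(\xi,\zeta):\ \xi\ge0,\ \sum_j\xi_j=1,\ \zeta_j\ge G_j(\xi_j)\ \ \forall j\Big\}.$$

The map and its inverse preserve segments, so they preserve extreme points. An extreme point of $\mathcal E$ must satisfy $\zeta_j=G_j(\xi_j)$ for all $j$. Consider a point with this property.

Suppose that $\xi_j\notin B_j$ and $\xi_l\notin B_l$ for distinct $j,l$. Both coordinates lie in $(0,1)$, and both profiles are locally affine there. Moving $\xi$ in the directions $\pm(e_j-e_l)$ shows that the point is not extreme.

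Conversely, suppose that all but one of the coordinates lie in their sets $B_j$, and that the point is the midpoint of two points of $\mathcal E$. By convexity, both points also satisfy $\zeta_j=G_j(\xi_j)$, and each $G_j$ is affine between their $j$-th coordinates. A coordinate at zero or at a breakpoint therefore cannot vary. The remaining coordinate is fixed by $\sum_j\xi_j=1$, so the point is extreme.

The exceptional coordinate is at least $9/10$, so the clusters are disjoint and have the stated sizes.

Finally, $G_i(s)\le a_is$, so $Q(G)$ contains $\{(x,y)\in\Delta:y_i\ge a_ix_i\ \forall i\}$. This simplex is the image of $\Delta$ under the linear map that fixes $(0,e_i)$ and sends $(e_i,0)$ to $(e_i,a_ie_i)/(1+a_i)$. The map preserves the coordinate sum and has determinant $\prod_i(1+a_i)^{-1}$, which is therefore the volume ratio. □

**Proposition 4** (one stage).

*Proof.* Write $W=W_i$, which does not depend on $G_i$. Define

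$$1+\alpha_m=(1+a_i)(1+2/W)^m\quad(0\le m\le n),\qquad\varepsilon=\frac1{20n^2W(1+\alpha_n)}.$$

For $1\le m\le n$, let $L_m(s)=\alpha_ms-\beta_m$, where $\beta_1=0$ and

$$\beta_m=\beta_{m-1}+(\alpha_m-\alpha_{m-1})(m-1)\varepsilon\qquad(m\ge2).$$

Then $0\le\beta_m\le\alpha_nn\varepsilon$, and $L_m$ overtakes $L_{m-1}$ at $(m-1)\varepsilon$.

Put $G^0=G_i$ and $G^m=\max\{G^{m-1},L_m\}$. Since $G^0(s)\le\alpha_0s\le L_1(s)$, we have $G^m=\max\{L_1,\ldots,L_m\}$ for $m\ge1$. Its breakpoints are $\varepsilon,\ldots,(m-1)\varepsilon$, and its last slope is $\alpha_m$. It is a profile because $n\varepsilon\le1/20$ and $\alpha_nn\varepsilon\le1/20$. Moreover,

$$L_m(s)-G^{m-1}(s)\ge(\alpha_m-\alpha_{m-1})\big(s-(m-1)\varepsilon\big)\qquad\text{for }s\ge(m-1)\varepsilon.\tag{A.5}$$

Replacing $G^{m-1}$ by $G^m$ is the single cut $h\le0$ with $h=\alpha_mx_i-\beta_mX-y_i$. We sum $h$ over the vertices before this cut, using Proposition 3 and

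$$h(v(\xi))=\frac{L_m(\xi_i)-G^{m-1}(\xi_i)}{1+G^{m-1}(\xi_i)+\sum_{j\ne i}G_j(\xi_j)}.$$

- The vertices $(0,e_j)$ contribute $-1$ in total.
- In cluster $i$, we have $\xi_i\ge9/10$. By (A.5), the numerator is at least $\frac2W(1+\alpha_{m-1})\frac{17}{20}$. The denominator is at most $1+\alpha_{m-1}+\frac1{10}\le\frac{11}{10}(1+\alpha_{m-1})$. These $W$ vertices contribute at least $17/11$.
- In the other clusters, $h\ge0$ if $m=1$. If $m\ge2$, these clusters contain at most $2nW$ vertices, each with $\xi_i\le n\varepsilon$. At each of them, $h\ge-\beta_m-G^{m-1}(\xi_i)\ge-2\alpha_nn\varepsilon$. They contribute at least $-4\alpha_nn^2W\varepsilon\ge-1/5$.

The sum is at least $17/11-6/5>0$, so the cut is strict. All the polytopes have positive volume by Proposition 3. □

**Theorem 3** (slow and nonconvergent sequences).

*Proof.* Start with all profiles equal to zero, so that $Q_0=\Delta$, $a_i=0$, and $|B_i|=1$. In stage $k=1,2,\ldots$, apply Proposition 4 with $i\equiv k\pmod r$ and $n=2^k$. If $W^{(k)}$ is the value of $W_i$ in this stage, then $\sum_i\ln(1+a_i)$ increases by at most $2^{k+1}/W^{(k)}$.

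For $r=2$, we have $W^{(k)}=2^{k-1}$, so the increase is at most $4$ per stage. If the $t$-th cut belongs to stage $k$, then $t+1\ge2^k$. Proposition 3 gives

$$\rho_t\ge e^{-4k}\ge2^{-6k}\ge(t+1)^{-6}.$$

For $r=3$, we have $W^{(1)}=1$ and $W^{(k)}=2^{k-1}2^{k-2}$ for $k\ge2$. The total increase is at most

$$4+\sum_{k\ge2}2^{4-k}=12,$$

so $\rho_t\ge e^{-12}$ for all $t$.

This proves the statements in dimensions three and five. For the remaining dimensions, multiply every $Q_t$ by a fixed cube and let $h_t$ ignore the new coordinates. Volume ratios are unchanged, and each sum in (3) is multiplied by the number of vertices of the cube. □

**Proposition 5** (the moving vertex).

*Proof.* If cut $s$ is tight at $(x,\varphi)\in R_t$, then $\ell_s(x)\le2$. By (6), $x$ is within $\ell_1$-distance $5/3$ of the edge $[v^s,v^{s+1}]$. Nonconsecutive edges of the path are disjoint faces of the cube, so their distance is at least $4$. The set of tight cuts is therefore empty, a singleton, or a consecutive pair. This gives fewer than $2^{q+1}$ possibilities. There are at most $3^{q+1}$ sets of tight bounds, and a vertex is determined by its tight constraints. Hence there are at most $6^{q+1}$ vertices.

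Now consider a vertex with $0<\varphi<2$. At least one cut must be tight.

Suppose that only cut $s$ is tight. Then $x$ is a cube vertex, and the values of (6) force $(x,\varphi)=(v^{s+1},1)$. This point violates cut $s+1$, so $s+1=t$. Conversely, $(v^t,1)$ satisfies all cuts $s<t$ and is determined by cut $t-1$ and $q$ bounds, so it is a vertex.

Suppose that cuts $s$ and $s+1$ are tight. Then at least $q-1$ coordinates of $x$ are at their bounds. Put $u_i=|x_i-v_i^{s+1}|$, $j=j(s)$, $l=j(s+1)\ne j$, and $S=\sum_{i\ne j,l}u_i$. The two distance bounds give $u_i\le5/3$ for all $i$, so at most one $u_i$ is nonzero. Also,

$$\varphi=1-u_j+3u_l+3S=-3+3u_j+u_l+3S.$$

Thus $u_j=1+u_l/2>0$, which forces $u_l=S=0$ and $\varphi=0$. This is a contradiction. □

**Theorem 4** (set covering).

*Proof.* Let $m=q+1+2k=9q+15$ and $z=(x,\varphi,w,w')\in\mathbb R^m$. Let $Z_t\subseteq[0,4]^m$ be defined by

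$$w_i-\varphi\le0,\quad w_i'+\varphi\le2\quad(1\le i\le k),\qquad g_s(z):=\varphi-\ell_s(x)\le0\quad(s<t).\tag{A.6}$$

Thus $Z_t$ is the lift of $R_t$ by (7). Each inequality in (A.6) has the form $b^\top z\le b_0$ with integer data, $|b_i|\le3$ for $1\le i\le m$, $\|b\|_1\le3q$, and $0\le b_0\le12q$. Here $b_0\ge0$ because $\ell_s(0)=\ell_s(v^N)\ge1$. In particular, $0\in Z_N$.

*Step 1: The instance.* Create the $n=6m$ jobs $(i,l,+)$ and $(i,l,-)$, where $1\le i\le m$ and $1\le l\le3$. The columns are:

- $\{(i,l,+),(i,l',-)\}$ with cost $8$, for all $i,l,l'$;
- $\{(i,l,-)\}$ with cost $4$, for all $i,l$;
- for each inequality $b^\top z\le b_0$ in (A.6) with $t=N$, the set $\{(i,l,\operatorname{sign}b_i):1\le i\le m,\ 1\le l\le|b_i|\}$ with cost $b_0+4\|b\|_1$.

All costs are positive integers at most $24q$. Let master $t$ contain all columns except those for $g_s$ with $s\ge t$. The initial master is master $1$, which has $12m+2k+1$ columns.

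Define the injective affine map $\pi(z)$ by $\pi_{i,l,\pm}=4\pm z_i$. At $\pi(z)$, a column of the third type has reduced cost $b_0-b^\top z$.

The pair columns bound the dual objective by $24m$, and $\pi(0)$ attains this value in every master. For each $i$, every pair column belongs to a perfect matching of the six jobs $(i,l,\pm)$. Hence all pair constraints are tight at a dual optimum, which must have the form $\pi(z)$. The singleton columns give $z\ge0$, and $\pi\ge0$ gives $z\le4\cdot\mathbf 1$. The bound $\theta$ is redundant. Therefore master $t$ has optimal value $24m$ and

$$\mathcal D^*=\pi(Z_t),\qquad\operatorname{cen}(\mathcal D^*)=\pi(\operatorname{cen}(Z_t)).$$

*Step 2: The center.* Let $1\le t<N$. At a vertex of $Z_t$, every $w_i$ and $w_i'$ is at one of its bounds in (7). Fixing one bound for each of these variables defines a face affinely isomorphic to $R_t$. The vertices of $Z_t$ are thus exactly the vertices of the boxes (7) above the vertices of $R_t$.

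By Proposition 5, there are $4^k$ vertices above $(v^t,1)$ and at most $6^{q+1}2^k$ others. Each $g_s$ varies by at most $12q$ on $Z_t$. Its value at $\operatorname{cen}(Z_t)$ therefore differs from its value at $(v^t,1)$ by at most

$$12q\cdot6^{q+1}2^{-k}=\frac9{16}\,q\Big(\frac38\Big)^q<\frac12.$$

At $(v^t,1)$, we have $g_t=4$ and $g_s\le-8$ for all $s>t$.

*Step 3: The run.* If $\pi\in\mathcal D^*$ has DOCD at most $1/n$, then $\|\pi-\operatorname{cen}(\mathcal D^*)\|_1\le1$. The reduced cost of a binary column at $\pi$ thus differs by at most $1$ from its value at the center. Hence the column for $g_t$ has reduced cost at most $-5/2$, and those for $g_s$ with $s>t$ have reduced cost at least $13/2$. Columns already in the master have nonnegative reduced cost.

The iteration therefore passes from master $t$ to master $t+1$ without changing the optimal value. This happens for $t=1,\ldots,N-1$, which proves part 1.

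*Step 4: The other dual solutions.* The vector $\pi(0)=4\cdot\mathbf 1$ is the unique point of minimum norm on the hyperplane $\mathbf 1^\top\pi=24m$. It is feasible for the full dual because $0\in Z_N$. This proves part 2.

For part 3, the polytope $Z_N$ contains the box

$$[1,3]^q\times[\tfrac12,\tfrac32]\times[0,\tfrac12]^{2k},$$

since $\ell_s\ge3q-5\ge4$ there. In the coordinates $z$, every dual optimal polytope in the run thus has volume between $2^{-m}$ and $4^m$. By Grünbaum's theorem, stated in Section 1, cutting off the center of gravity leaves at most a fraction $1-1/e$ of the volume. The number $T$ of iterations satisfies $(1-1/e)^T\ge8^{-m}$, so $T<5m<n$. □

### 7.2 Supplementary example

**Example B.1.** Consider the first stage of the proof of Theorem 3 for $r=2$. Here $W=1$, $n=2$, $\alpha_1=2$, $\alpha_2=8$, and $\varepsilon=1/720$.

The first cut is $2x_1-y_1\le0$, and its left-hand side sums to $1$ over the vertices of $\Delta$. The resulting polytope has the vertices $(0,e_1)$, $(0,e_2)$, $(e_1,2e_1)/3$, and $(e_2,0)$.

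The second cut is $8x_1-X/120-y_1\le0$. Its values at these vertices are $-1$, $0$, $2-1/360$, and $-1/120$, with sum $89/90>0$. The small term $X/120$ keeps the vertex $(e_2,0)$ and creates another vertex beside it. Cluster $2$ now has two vertices, so each cut of the next stage multiplies $1+a_2$ by only $2$, compared with the factor $3$ in the first stage.
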